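# Sharp dimension dependence of a spectral conjugate gradient method for sparse monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The iteration counts reported for Shi's spectral conjugate gradient projection method barely change with the dimension. We determine when sparsity can guarantee such behaviour. The mapping is monotone and Lipschitz continuous, its sparsity graph has bounded degree, and each block of the initial point is within distance one of the corresponding block of a solution. Without constraints, we find the worst-case smallest residual in $k$ iterations, up to constant factors, for every graph and every blockwise bound on the initial residual. Its square is an electrical conductance of the graph. If the initial residual is confined to one block, a dimension-free iteration bound for every tolerance $\varepsilon$ exists exactly when the underlying infinite graph is recurrent. The count is $\Theta(\varepsilon^{-4})$ on a line and $\exp(\Theta(\varepsilon^{-2}))$ on the square lattice. With nonnegativity constraints and small $\varepsilon$, it becomes $\Theta(|V|\varepsilon^{-2})$ on every connected graph with $|V|\geqslant2$ vertices.

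**KEYWORDS:** monotone equations, derivative-free projection method, sparsity, iteration complexity, lower bound, random walk

**MSC2010:** 90C30 65K05 47H05 05C81

## INTRODUCTION

We are concerned with the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

in which $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ satisfies, for some $L>0$ and all $x,y\in\mathbb R^n$,

$$(F(x)-F(y))^{\mathrm T}(x-y)\geqslant0,\qquad \|F(x)-F(y)\|\leqslant L\|x-y\|. \tag{2}$$

Shi [1] combined the hyperplane projection of Solodov and Svaiter [2] with the conjugate parameter of Rivaie et al [3], proved that $\liminf\|F(x_k)\|=0$, and recommended the method for large systems. Six of the seven test mappings in [1] are diagonal or banded. When $n$ grows from 1000 to 15000, none of the method's iteration counts grows by more than 20%. We ask how far the convergence theorem can be strengthened towards a bound that does not depend on $n$.

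Two lines of work bear on this question. The first bounds the cost of reaching $\|F(x)\|\leqslant\varepsilon$ in terms of the distance from $x_0$ to a solution $x_*$. Projection and extragradient methods need $O(\|x_0-x_*\|^2\varepsilon^{-2})$ iterations; see Yoon et al [4] for a recent treatment. Golowich et al [5] used skew-symmetric mappings to show that this order is attained by the extragradient method. Yoon and Ryu [6] obtained $O(\|x_0-x_*\|\varepsilon^{-1})$ by anchoring. If each component of $x_0-x_*$ is of order one, these bounds grow like $n$ and $\sqrt n$.

The second line removes the dimension by assuming uniform regularity. Examples are the mesh independence of Newton's method [7] and the decay of sensitivity in graph-structured programs [8]. Closest to our question, Rebeschini and Tatikonda [9] related local perturbations of strongly convex network flow problems to Green's functions of random walks, and derived localized warm-start methods. These results do not cover mappings that satisfy only (2).

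We assume no differentiability, strong monotonicity or error bound. For sparsity graphs of bounded degree and blockwise bounded initial errors, we prove three results.

1. For $\Omega=\mathbb R^n$, the mean squared residual over $k$ iterations is at most a constant times a conductance $C_k(b)$. This number is computed from the graph and the initial residual alone (Theorem 1).
2. The bound is attained up to a constant, for every graph, every $b$ and every $k$. No other search direction satisfying the usual descent and boundedness conditions does better (Theorem 2).
3. For $\Omega=\mathbb R^n_+$, the order $n\varepsilon^{-2}$ is attained by a bidiagonal system whose initial residual has two nonzero entries (Theorem 3).

To our knowledge, no such characterization was known for any method for (1). The proofs borrow three ideas. The comparison with an implicit scheme is in the spirit of Kobayashi [10]. Averaging the monotonicity inequality is the idea of the transportation formula of Burachik et al [11]. The use of slow skew-symmetric modes follows [5]. Facts on electrical networks are taken from [12].

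The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $F_k=F(x_k)$.

## ALGORITHM

The directions of [1] are $d_0=-F_0$ and, for $k\geqslant1$,

$$d_k=-\theta_kF_k+\beta_kd_{k-1},\qquad \beta_k=\frac{F_k^{\mathrm T}(F_k-F_{k-1})}{\|d_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{F_k^{\mathrm T}d_{k-1}}{\|F_k\|^2}. \tag{3}$$

**Algorithm 1** (Shi [1])

Step 1: Take $x_0\in\Omega$ and $\rho,\sigma\in(0,1)$, and put $k=0$.

Step 2: Terminate if $F_k=0$. If not, compute $d_k$ from (3).

Step 3: Put $z_k=x_k+\alpha_kd_k$, with $\alpha_k$ the first of $1,\rho,\rho^2,\dots$ for which

$$-F(x_k+\alpha_kd_k)^{\mathrm T}d_k\geqslant\sigma\alpha_k\|d_k\|^2. \tag{4}$$

Step 4: With $P_\Omega$ the projection onto $\Omega$, put

$$x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)],\qquad \lambda_k=\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|^2}.$$

Increase $k$ by one and return to Step 2.

Condition (4) forces $F(z_k)\neq0$. After a termination we keep the iterate fixed and put $d_k=0$, $z_k=x_k$ and $\lambda_k=0$.

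**Remark 1** The vector $d_k+F_k$ is the orthogonal projection of $\beta_kd_{k-1}$ onto $F_k^\perp$. Also, $\|x_k-x_{k-1}\|\leqslant\|z_{k-1}-x_{k-1}\|\leqslant\|d_{k-1}\|$, so $|\beta_k|\|d_{k-1}\|\leqslant L\|F_k\|$. It follows that

$$F_k^{\mathrm T}d_k=-\|F_k\|^2,\qquad \|F_k\|\leqslant\|d_k\|\leqslant(1+L)\|F_k\|.$$

Since $\|F_k\|\leqslant\|F_{k-1}\|+L\|d_{k-1}\|\leqslant(1+L)\|d_{k-1}\|$, we also obtain

$$|\theta_k|\leqslant1+L,\qquad |\beta_k|\leqslant L(1+L). \tag{5}$$

**Remark 2** Fix $\kappa\geqslant1+L$. An *admissible run* is a run of Algorithm 1 in which (3) is replaced by any directions with

$$-F_k^{\mathrm T}d_k\geqslant\kappa^{-1}\|F_k\|^2,\qquad \|d_k\|\leqslant\kappa\|F_k\|. \tag{6}$$

These directions may be chosen with complete knowledge of $F$. By Remark 1, Algorithm 1 itself is admissible.

## GLOBAL COMPLEXITY

Let $G=(V,E)$ be a finite simple graph whose degrees are at most $\Delta$, where $\Delta\geqslant1$. Split $x$ into blocks $x^{(i)}$, $i\in V$, of arbitrary sizes, and split $F$ into the corresponding blocks $f_i$. Let $b\in\mathbb R^V$ be nonnegative.

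**Assumption A**

(i) $F$ satisfies (2).

(ii) Each $f_i(x)$ depends only on the blocks of $x$ at $i$ and at the neighbours of $i$.

(iii) $\|f_i(x_0)\|\leqslant b_i$ for all $i\in V$.

(iv) Problem (1) has a solution $x_*$ with $\|x_0^{(i)}-x_*^{(i)}\|\leqslant1$ for all $i\in V$.

A bound $M$ in (iv) is reduced to $1$ by passing to $F(Mx)/M$. A concentrated vector $b$ arises, for example, when a few equations of a solved system are changed and the old solution is used as $x_0$.

Orient the edges, and let $\nabla$ be the incidence matrix, so that $(\nabla\chi)_{(i,l)}=\chi_i-\chi_l$. For $t\geqslant1$, define

$$C_t(b)=\min_{\chi\in\mathbb R^V}\Big\{\sum_{i\in V}b_i^2(1-\chi_i)^2+\|\nabla\chi\|^2+\frac1t\|\chi\|^2\Big\}. \tag{7}$$

This is the effective conductance between two terminals when the edges of $G$ have conductance $1$, and each vertex $i$ is joined to the first terminal with conductance $b_i^2$ and to the second with conductance $1/t$.

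The minimizer $h$ in (7) is unique. It lies in $[0,1]^V$, since truncation to $[0,1]$ increases no term.

**Lemma 1** *Suppose that (2) holds. There is $\gamma\in(0,1)$, depending only on $L,\kappa,\rho,\sigma$, such that every admissible run satisfies*

$$0\leqslant\lambda_k\leqslant\sigma^{-1},\qquad \gamma\|F_k\|\leqslant\lambda_k\|F(z_k)\|\leqslant\|x_k-z_k\|\leqslant\kappa\|F_k\|. \tag{8}$$

*Proof:* Let $F_k\ne0$. If a trial step $\alpha$ violates (4), then

$$\kappa^{-1}\|F_k\|^2\leqslant-F_k^{\mathrm T}d_k<(L+\sigma)\alpha\|d_k\|^2\leqslant(L+\sigma)\alpha\kappa^2\|F_k\|^2.$$

Hence the search ends with $\alpha_k\geqslant\underline\alpha=\min\{1,\rho\kappa^{-3}(L+\sigma)^{-1}\}$. By (6), the number $s=\|x_k-z_k\|$ lies between $\underline\alpha\kappa^{-1}\|F_k\|$ and $\kappa\|F_k\|$.

The Cauchy–Schwarz inequality gives $\lambda_k\|F(z_k)\|\leqslant s$. By (4), $F(z_k)^{\mathrm T}(x_k-z_k)\geqslant\sigma s^2$. Thus $\|F(z_k)\|\geqslant\sigma s$, and so $\lambda_k\leqslant\sigma^{-1}$. Finally, $\|F(z_k)\|\leqslant(1+L\kappa)\|F_k\|$, whence

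$$\lambda_k\|F(z_k)\|\geqslant\frac{\sigma s^2}{\|F(z_k)\|}\geqslant\frac{\sigma\underline\alpha^2}{\kappa^2(1+L\kappa)}\|F_k\|.\qquad\square$$

**Remark 3** The standard projection inequality [1, proof of Lemma 3] reads

$$\|x_{k+1}-x_*\|^2\leqslant\|x_k-x_*\|^2-\lambda_k^2\|F(z_k)\|^2.$$

Under Assumption A, it gives, for every closed convex $\Omega$,

$$\sum_{k\geqslant0}\|F_k\|^2\leqslant\gamma^{-2}|V|. \tag{9}$$

This is the known bound of $O(|V|\varepsilon^{-2})$ iterations. Moreover, (8) implies $\|F(z_k)\|\geqslant\sigma\gamma\|F_k\|$. Testing the residual at $z_k$ as well, as in the experiments of [1], therefore affects only the constants in our lower bounds.

Without constraints, the solution in Remark 3 can be replaced by any point with a small residual.

**Lemma 2** *Suppose that (2) holds and $\Omega=\mathbb R^n$. Put $K=4\kappa^2\sigma^{-2}\gamma^{-4}$. For every admissible run, every $u\in\mathbb R^n$ and every $k\geqslant1$,*

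$$\sum_{j<k}\|F_j\|^2\leqslant K\big(\|x_0-u\|^2+k\|F(u)\|^2\big). \tag{10}$$

*Proof:* By Minty's theorem [13], $I+\lambda F$ is bijective for $\lambda\geqslant0$. Define $u_0=u$ and

$$u_{j+1}+\lambda_jF(u_{j+1})=u_j.$$

Monotonicity gives $(F(u_j)-F(u_{j+1}))^{\mathrm T}F(u_{j+1})\geqslant0$. Hence $\|F(u_j)\|\leqslant\|F(u)\|$ for all $j$.

Write $e_j=x_j-u_j$, $g=F(z_j)$ and $g'=F(u_{j+1})$. Then

$$e_{j+1}=e_j-\lambda_j(g-g'),\qquad e_j=(z_j-u_{j+1})+(x_j-z_j)-\lambda_jg'.$$

We have $(g-g')^{\mathrm T}(z_j-u_{j+1})\geqslant0$ and $g^{\mathrm T}(x_j-z_j)=\lambda_j\|g\|^2$. Together with (8), these give

$$\begin{aligned}
\|e_{j+1}\|^2-\|e_j\|^2&\leqslant-2\lambda_j(g-g')^{\mathrm T}(x_j-z_j-\lambda_jg')+\lambda_j^2\|g-g'\|^2\\
&=-\lambda_j^2\|g\|^2-\lambda_j^2\|g'\|^2+2\lambda_j(x_j-z_j)^{\mathrm T}g'\\
&\leqslant-\gamma^2\|F_j\|^2+\frac{2\kappa}{\sigma}\|F_j\|\|F(u)\|\\
&\leqslant-\frac{\gamma^2}{2}\|F_j\|^2+\frac{2\kappa^2}{\sigma^2\gamma^2}\|F(u)\|^2.
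\end{aligned}$$

Summation over $j<k$ proves (10). □

It remains to find a good point $u$. For a linear mapping one can interpolate blockwise between $x_0$ and $x_*$, with weights $h_i$. For a nonlinear mapping we instead join $x_0$ and $x_*$ along sharp cuts of the graph, and average the resulting monotonicity inequalities.

**Lemma 3** *Suppose that Assumption A holds, and put $\ell=L\sqrt{2\Delta}$. For $t\geqslant1$, the solution $u\in\mathbb R^n$ of $u+\sqrt t\,F(u)=x_0$ satisfies*

$$\|F(u)\|^2=\frac1t\|u-x_0\|^2\leqslant9(1+\ell)^2C_t(b). \tag{11}$$

*Proof:* Translate so that $x_0=0$. Write $\tau=\sqrt t$, $r=\|F(u)\|$ and $C=C_t(b)$, and let $h$ minimize (7).

For $s\in(0,1)$, put $U_s=\{i: h_i^2>s\}$. Let $v_s$ agree with $x_*$ on $U_s$ and vanish elsewhere. Let $m_i(s)$ count the neighbours of $i$ on the other side of the cut $(U_s,V\setminus U_s)$.

If $i\in U_s$, then among the blocks on which $f_i$ depends, $v_s$ differs from $x_*$ in at most $m_i(s)$, and in each by a vector of norm at most $1$. If $i\notin U_s$, the same holds with $x_0$ in place of $x_*$. Since $\sqrt{m_i(s)}\leqslant m_i(s)$, we get

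$$\|f_i(v_s)\|\leqslant\begin{cases}Lm_i(s),&i\in U_s,\\ b_i+Lm_i(s),&i\notin U_s.\end{cases} \tag{12}$$

Put

$$\omega_i=\int_0^1m_i(s)\,\mathrm ds=\sum_{l\sim i}(h_i+h_l)|h_i-h_l|.$$

The Cauchy–Schwarz inequality and $0\leqslant h_i\leqslant1$ give

$$\|\omega\|^2\leqslant8\Delta\|\nabla h\|^2\leqslant8\Delta C,\qquad \sum_i\omega_i\leqslant2\sqrt{2\Delta}\,\|h\|\|\nabla h\|\leqslant\sqrt{2\Delta}\,\tau C. \tag{13}$$

Let $\bar v=\int_0^1v_s\,\mathrm ds$ and $\bar g=\int_0^1F(v_s)\,\mathrm ds$. Then $\|\bar v^{(i)}\|\leqslant h_i^2\leqslant h_i$, and (12) gives

$$\|\bar g^{(i)}\|\leqslant b_i(1-h_i^2)+L\omega_i\leqslant2b_i(1-h_i)+L\omega_i.$$

Only the first case of (12) contributes to $F(v_s)^{\mathrm T}v_s$. Hence (13) yields

$$\|\bar v\|\leqslant\tau\sqrt C,\qquad \|\bar g\|\leqslant(2+2\ell)\sqrt C,\qquad \int_0^1F(v_s)^{\mathrm T}v_s\,\mathrm ds\leqslant\ell\tau C.$$

Now integrate $(F(u)-F(v_s))^{\mathrm T}(u-v_s)\geqslant0$ over $s$, and use $u=-\tau F(u)$. We obtain

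$$\tau r^2\leqslant r\|\bar v\|+\tau r\|\bar g\|+\ell\tau C.$$

Therefore $r^2\leqslant(3+2\ell)r\sqrt C+\ell C$, which implies $r\leqslant3(1+\ell)\sqrt C$. □

**Theorem 1** *Suppose that Assumption A holds and $\Omega=\mathbb R^n$. Put $c_2=18K(1+L\sqrt{2\Delta})^2$. Every admissible run satisfies*

$$\min_{j<k}\|F_j\|^2\leqslant\frac1k\sum_{j<k}\|F_j\|^2\leqslant c_2\,C_k(b),\qquad k\geqslant1.$$

*Proof:* Insert the point of Lemma 3, with $t=k$, into (10). □

## WORST-CASE PROBLEMS

We give two linear problems. The first matches Theorem 1. The second shows that the hypothesis $\Omega=\mathbb R^n$ cannot be dropped.

**Problem 1** Let $\mu\in[0,2\Delta]^V$, $D=\operatorname{diag}(\sqrt{\mu_i})$ and $\eta=\min\{1,L/(2\sqrt\Delta)\}$. For $x=(p,y,y')\in\mathbb R^V\times\mathbb R^E\times\mathbb R^V$, put

$$F(x)=Ax=\eta\big(-\nabla^{\mathrm T}y-Dy',\ \nabla p,\ Dp\big),$$

with $\Omega=\mathbb R^n$ and $x_0=(\mathbf 1,0,0)$. Block $i$ consists of $p_i$, $y'_i$ and the $y_e$ whose edge $e$ starts at $i$.

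The matrix $A$ is skew-symmetric. Since $\|\nabla p\|^2+\|Dp\|^2\leqslant4\Delta\|p\|^2$, we have $\|A\|\leqslant L$. Thus parts (i), (ii) and (iv) of Assumption A hold with $x_*=0$. Moreover, $\|f_i(x_0)\|=\eta\sqrt{\mu_i}$.

**Theorem 2** *There is $c_1>0$, depending only on $L,\Delta,\kappa,\rho,\sigma$, with the following property. For every $G$ with degrees at most $\Delta$, every $b\geqslant0$ and every $k\geqslant1$, there is an instance of Problem 1 that satisfies Assumption A and on which every admissible run has*

$$\|F_j\|^2\geqslant c_1\,C_k(b),\qquad 0\leqslant j\leqslant k.$$

*Proof:* Put $a=24\kappa\sqrt K/\sigma\geqslant1$, $t=ak$ and $C=C_t(b)$. By (7), $C\geqslant C_k(b)/a$. The case $b=0$ is trivial, so assume $C>0$.

Let $h$ be the minimizer for $C_t(b)$, and choose $\mu_i=b_i^2(1-h_i)$. The optimality condition in (7) is

$$\mu=\nabla^{\mathrm T}\nabla h+h/t. \tag{14}$$

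Hence $0\leqslant\mu_i\leqslant\min\{b_i^2,\Delta+1\}$, and Assumption A holds. Multiplying (14) by $h^{\mathrm T}$ gives

$$C=\sum_i\mu_i(1-h_i)+\sum_i\mu_ih_i=\sum_i\mu_i.$$

In particular, $\|F_0\|=\eta\sqrt C$.

Let $P$ be the orthogonal projector onto the span of the eigenvectors of $A^{\mathrm T}A=-A^2$ with eigenvalues at most $4/t$. It commutes with $A$. We first show that $P$ retains a fixed fraction of $F_0$. By (14), the vector $w=(0,-\nabla h,D\mathbf 1)$ satisfies $Aw=-\eta(h/t,0,0)$. Therefore

$$\|Aw\|^2\leqslant C/t,\qquad \|w\|^2\leqslant2C,\qquad w^{\mathrm T}F_0=\eta C.$$

The first relation gives $\|(I-P)w\|\leqslant\sqrt C/2$. Consequently,

$$\eta C=w^{\mathrm T}PF_0+((I-P)w)^{\mathrm T}F_0\leqslant\sqrt{2C}\,\|PF_0\|+\eta C/2,$$

so $\|PF_0\|\geqslant\|F_0\|/3$.

Next we show that this part decays slowly. Step 4 gives

$$F_{j+1}=(I-\lambda_jA)F_j-\lambda_jA^2(z_j-x_j).$$

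By skew-symmetry, $\|(I-\lambda_jA)v\|\geqslant\|v\|$ for all $v$. Also, $\|PA^2\|\leqslant4/t$. Hence (8) implies

$$\|PF_{j+1}\|\geqslant\|PF_j\|-\frac{4\kappa}{\sigma t}\|F_j\|.$$

Lemma 2 with $u=x_0$ and the Cauchy–Schwarz inequality give $\sum_{j<k}\|F_j\|\leqslant k\sqrt K\|F_0\|$. For $j\leqslant k$, we conclude that

$$\|F_j\|\geqslant\|PF_j\|\geqslant\Big(\frac13-\frac{4\kappa\sqrt K}{\sigma a}\Big)\|F_0\|=\frac{\eta\sqrt C}{6}.$$

The assertion follows with $c_1=\eta^2/(36a)$. □

**Problem 2** Let $n\geqslant2$, $\delta\in(0,1]$ and $\zeta=\min\{L/2,1/8\}$. With scalar blocks, put

$$\begin{aligned}
f_1(x)&=\zeta\big(x^{(1)}+\delta x^{(2)}\big),\\
f_i(x)&=\zeta\delta^2\big(x^{(i)}-x^{(i+1)}\big),\qquad 2\leqslant i\leqslant n-1,\\
f_n(x)&=\zeta\delta^2x^{(n)},
\end{aligned}$$

with $\Omega=\mathbb R^n_+$ and $x_0=\mathbf 1$.

Write $F(x)=Ax$. Then $\|A\|\leqslant2\zeta\leqslant L$, and $F$ is monotone because

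$$\frac{x^{\mathrm T}Ax}{\zeta}=\Big(x^{(1)}+\frac\delta2x^{(2)}\Big)^2+\frac{\delta^2}{4}\big(x^{(2)}\big)^2+\frac{\delta^2}{2}\Big[\sum_{i=2}^{n-1}\big(x^{(i)}-x^{(i+1)}\big)^2+\big(x^{(n)}\big)^2\Big].$$

The only zero of $F$ is $x_*=0$, so the constraint excludes no solution. Only the first and last entries of $F_0$ are nonzero.

**Theorem 3** *On Problem 2, Algorithm 1 with the directions (3) satisfies*

$$\|F_k\|\geqslant\frac{\zeta\delta}{2}\qquad\text{for }0\leqslant k\leqslant\frac{\sigma n}{6\delta^2}.$$

*In particular, for $0<\varepsilon\leqslant\zeta/4$ and $\delta=4\varepsilon/\zeta$, it needs more than $\sigma\zeta^2n/(96\varepsilon^2)$ iterations to reach $\|F_k\|\leqslant\varepsilon$.*

*Proof:* Introduce the seminorm $[v]=\max_{2\leqslant i\leqslant n}2^{-i}|v^{(i)}|$, and put $\nu=3\zeta\delta^2\leqslant3/8$. Then $[Av]\leqslant\nu[v]$ and $[F_0]\leqslant\nu2^{-n}$. Define

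$$S_k=2^{-n}+\max_{j\leqslant k}\,[x_j-x_0],$$

so that $[F_j]\leqslant\nu S_k$ for $j\leqslant k$.

Since $\|A\|\leqslant1/4$, (5) gives $|\theta_j|\leqslant5/4$ and $|\beta_j|\leqslant1/2$. Induction in (3) shows that $[d_j]\leqslant\frac52\nu S_k$ for $j\leqslant k$. Thus

$$[F(z_k)]\leqslant[F_k]+\nu[d_k]\leqslant2\nu S_k\leqslant\delta^2S_k.$$

The projection onto $\mathbb R^n_+$ is nonexpansive in each coordinate and fixes $x_k$. Hence $[x_{k+1}-x_k]\leqslant\sigma^{-1}\delta^2S_k$, and so $S_k\leqslant2^{-n}\exp(k\delta^2/\sigma)$.

For $k\leqslant\sigma n/(6\delta^2)$, it follows that

$$|x_k^{(2)}-1|\leqslant2^{2-n}\big(\mathrm e^{n/6}-1\big)\leqslant2^{2-n}\,\frac n6\,\mathrm e^{n/6}\leqslant\frac12.$$

The last inequality holds at $n=2$, and its left side decreases for $n\geqslant2$. Since $x_k^{(1)}\geqslant0$, we obtain $f_1(x_k)\geqslant\zeta\delta/2$. □

## ITERATION COUNTS

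We now take $\kappa=1+L$ and the directions (3). Let $N(G,b,\varepsilon)$ be the supremum, over all problems satisfying Assumption A with $\Omega=\mathbb R^n$, of the first $k$ with $\|F_k\|\leqslant\varepsilon$. Define $N_+(G,b,\varepsilon)$ in the same way for $\Omega=\mathbb R^n_+$. Theorems 1 and 2 give

$$N(G,b,\varepsilon)<k\ \text{ if }\ c_2C_k(b)\leqslant\varepsilon^2,\qquad N(G,b,\varepsilon)>k\ \text{ if }\ c_1C_k(b)>\varepsilon^2. \tag{15}$$

Orders in $\varepsilon$ below refer to $0<\varepsilon\leqslant\varepsilon_0$. The threshold $\varepsilon_0$ and the implied constants depend only on $L,\Delta,\rho,\sigma$, and on $q$ where it occurs. For a vertex $o$, let $\mathbf 1_o$ be its indicator vector.

**Corollary 1** *Let $\Gamma$ be an infinite connected graph with degrees at most $\Delta$. Let $Y_k$ be the expected number of visits to a vertex $o$, at times $0,\dots,k-1$, of the simple random walk started at $o$. With suprema over all finite subgraphs $G$ of $\Gamma$ containing $o$,*

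$$\sup_GC_k(\mathbf 1_o)=\Theta(1/Y_k). \tag{16}$$

*Hence $\sup_GN(G,\mathbf 1_o,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $\Gamma$ is recurrent. It is $\Theta(\varepsilon^{-4})$ for $\Gamma=\mathbb Z$ and $\exp(\Theta(\varepsilon^{-2}))$ for $\Gamma=\mathbb Z^2$.*

*Proof:* Let $C^\Gamma$ be the infimum in (7) over $\ell^2(\Gamma)$, with $b=\mathbf 1_o$ and $t=k$. Restricting test vectors to $G$ shows that the supremum in (16) is at most $C^\Gamma$. Conversely, the minimizers on balls of growing radius take values in $[0,1]$, so a subsequence converges pointwise. Fatou's lemma shows that the supremum equals $C^\Gamma$.

Minimizing first with $\chi_o$ fixed gives

$$C^\Gamma=\frac1{1+r},\qquad r=\sup_{\chi\neq0}\frac{\chi_o^2}{\|\nabla\chi\|^2+\|\chi\|^2/k}.$$

Let $T$ be the diagonal operator of degrees and $Q$ the transition operator, so that $\nabla^{\mathrm T}\nabla=T(I-Q)$. Since $I\preceq T\preceq\Delta I$, the number $r$ is within a factor $\Delta$ of

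$$\big((\nabla^{\mathrm T}\nabla+T/k)^{-1}\big)_{oo}=\frac1{\deg o}\sum_{m\geqslant0}(1+1/k)^{-m-1}(Q^m)_{oo}.$$

The terms with $m<k$ show that the sum is at least $Y_k/\mathrm e$. By the strong Markov property, any $k$ consecutive times contain at most $Y_k$ visits in expectation. As $(1+1/k)^k\geqslant2$, the sum is at most $2Y_k$. Since $Y_k\geqslant1$, (16) follows.

Recurrence is equivalent to $Y_k\to\infty$. Moreover, $Y_k=\Theta(\sqrt k)$ on $\mathbb Z$ and $Y_k=\Theta(\log(k+1))$ on $\mathbb Z^2$ [14]. Now apply (15). □

For a finite connected graph, let $R$ be the largest effective resistance between two vertices, so that $(\chi_i-\chi_l)^2\leqslant R\|\nabla\chi\|^2$ for all $\chi,i,l$. Given $\chi$, choose $i$ with $\chi_i^2\leqslant\|\chi\|^2/|V|$. Applying the Cauchy–Schwarz inequality to $1=(1-\chi_o)+(\chi_o-\chi_i)+\chi_i$ gives, when $b_o>0$,

$$C_k(b)\geqslant\big(b_o^{-2}+R+k/|V|\big)^{-1}. \tag{17}$$

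The resistances of cubes in $\mathbb Z^3$ are bounded uniformly in the side length [12, Chapter 2]. By (9), (15) and (17), such cubes have $N(G,\mathbf 1_o,\varepsilon)=\Theta(|V|\varepsilon^{-2})$.

A banded system has a path as its graph once consecutive unknowns are grouped into blocks. For paths we can say exactly how far the initial residual may spread on the $\ell^q$ scale.

**Corollary 2** *Take the supremum of $N(G,b,\varepsilon)$ over all paths $G$ and all $b\geqslant0$ with $\sum_ib_i^q\leqslant1$. It is $\Theta(\varepsilon^{-8/(2-q)})$ for $0<q<2$. For $q=2$ and small $\varepsilon$, it is infinite.*

*Proof:* Let $0<q\leqslant2$ and $m=\lceil\sqrt k\,\rceil$. By (15), it suffices to show that

$$\tfrac16m^{q/2-1}\leqslant\sup_{G,b}C_k(b)\leqslant15m^{q/2-1}.$$

For the upper bound, cut the path into intervals $J$ of $m$ vertices, the last possibly shorter. Then $\sum_J\|b_J\|^q\leqslant1$. Call $J$ heavy if $\|b_J\|^2>1/m$. There are $H\leqslant m^{q/2}$ heavy intervals, and the sum of $\|b_J\|^2$ over the others is at most $m^{q/2-1}$.

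Let $\chi_i=\max\{0,1-r_i/m\}$, where $r_i$ is the distance from $i$ to the heavy intervals, and let $\chi=0$ if there are none. Then $\|\nabla\chi\|^2\leqslant2H/m$ and $\|\chi\|^2/k\leqslant3mH/k\leqslant12H/m$. Inserting $\chi$ into (7) gives the upper bound.

For the lower bound, take a path made of $\lfloor m^{q/2}\rfloor$ intervals of $m$ vertices. Put $b_i=m^{-1/2}$ at one vertex of each interval and $b_i=0$ elsewhere. Deleting the edges between intervals does not increase (7). By (17), each interval then contributes at least $1/(3m)$. □

**Corollary 3** *For every connected $G$ with $|V|\geqslant2$ and degrees at most $\Delta$, and every $o\in V$,*

$$N_+(G,\mathbf 1_o,\varepsilon)=\Theta(|V|\varepsilon^{-2}).$$

*Proof:* The upper bound is (9). For the lower bound, walk around a spanning tree from $o$ back to $o$, using each tree edge twice. The walk has $n=2|V|-1$ positions and visits each vertex at most $\Delta+1$ times.

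Assign the $i$th unknown and equation of Problem 2 to the vertex at position $i$, and start from $(\Delta+1)^{-1/2}\mathbf 1$. Equations $1$ and $n$ both belong to $o$, so Assumption A holds with $b=\mathbf 1_o$. Since $F$ is linear and $\Omega$ is a cone, scaling the initial point scales all iterates by the same factor. Theorem 3 completes the proof. □

**Table 1** Worst-case iteration counts of Algorithm 1 under Assumption A with $b=\mathbf 1_o$, for small $\varepsilon$.

| Sparsity graphs | $\Omega$ | Iterations |
|---|---|---|
| all finite subgraphs of $\mathbb Z$ | $\mathbb R^n$ | $\Theta(\varepsilon^{-4})$ |
| all finite subgraphs of $\mathbb Z^2$ | $\mathbb R^n$ | $\exp(\Theta(\varepsilon^{-2}))$ |
| a cube in $\mathbb Z^3$ | $\mathbb R^n$ | $\Theta(\lvert V\rvert\varepsilon^{-2})$ |
| any connected graph of bounded degree, $\lvert V\rvert\geqslant2$ | $\mathbb R^n_+$ | $\Theta(\lvert V\rvert\varepsilon^{-2})$ |

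**Remark 4** The obstruction on $\mathbb Z^2$ and on transient graphs is not peculiar to Algorithm 1. Consider any method whose points satisfy $w_0=x_0$ and $w_j\in x_0+\operatorname{span}\{F(w_0),\dots,F(w_{j-1})\}$. Apply it to Problem 1 with $\mu=\mathbf 1_o$ on the ball of radius $m$ about $o$.

By induction, $w_j-x_0$ vanishes at all vertices at distance at least $j$ from $o$. For $j\leqslant m$, write the $p$-part of $w_j$ as $\mathbf 1-\chi$. Then

$$\|F(w_j)\|^2\geqslant\eta^2\big((1-\chi_o)^2+\|\nabla\chi\|^2\big)\geqslant\frac{\eta^2}{1+R_m},$$

where $R_m$ is the effective resistance between $o$ and the set of vertices at distance $m$. It is $O(\log(m+1))$ on $\mathbb Z^2$ and bounded on a transient graph [12, Chapter 2]. So no such method improves the second row of Table 1, and none has a dimension-free bound for all $\varepsilon$ on a transient graph.

## CONCLUSION

Under Assumption A and without constraints, the convergence theorem of [1] can be strengthened to $\min_{j<k}\|F_j\|^2=O(C_k(b))$. On every graph of bounded degree this order is the best possible, whatever directions satisfying (6) are used. For an initial residual in one block, it gives dimension-free iteration counts precisely on recurrent graphs. Nonnegativity constraints remove this gain for Algorithm 1 on every connected graph.

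Our bounds do not explain the nearly constant counts in [1], where the initial residuals are spread over almost all equations. For $b=\mathbf 1$, (7) gives $C_k(b)=|V|/(k+1)$ on every graph. Together with Theorem 3, this shows that such counts cannot be deduced from monotonicity, Lipschitz continuity and sparsity alone.
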